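# ON THE CHOICE OF SAMPLE SIZES FOR DECIDING AMONG MANY ACTIONS UNDER A CORRELATED NORMAL PRIOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ericson's minimization of $\pi^T(N+M)^{-1}\pi$ gives the optimal sample sizes for deciding between two actions whose utilities are linear in correlated normal means. This paper treats $m$ actions, with real sample sizes, linear costs and known sampling variances. The expected opportunity loss is shown to lie within a factor $20\log(m/\epsilon)$ of a fixed sum of functions of Ericson's form, apart from an additive error of $\epsilon$ prior standard deviations. Convex programming therefore minimizes it to this accuracy. When the actions have equal prior expected utility, the solution for the best pair of actions attains the greatest value of sample information within a factor $\sqrt{2\pi\log m}$, and the greatest net gain within a factor $2\pi\log m$. Under the randomized gap exponential time hypothesis, no polynomial-time algorithm improves the order of either of these two factors. Under the randomized exponential time hypothesis, none attains a factor $o(\log m/\log\log m)$ for the loss.

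## 1. INTRODUCTION AND APPLICATIONS

Let the vector $\mu$ of the means of $k$ processes have a normal prior distribution with mean zero and positive definite covariance matrix $M^{-1}$. An allocation $n=(n_1,\dots,n_k)\ge0$ costs $c^Tn$, where $c>0$. It yields sample means which, given $\mu$, are independent and normal with means $\mu_i$ and variances $1/n_i$. The $n_i$ are real numbers, and $N=\operatorname{diag}(n)$.

After sampling, one of $m\ge2$ actions is chosen. Their utilities are distinct affine functions $U_a=b_a+\pi_a^T\mu$, and $\hat U_a$ denotes the posterior mean of $U_a$. The expected value of sample information and the expected opportunity loss are

$$W(n)=E\max_a\hat U_a-\max_ab_a,\qquad L(n)=E\max_aU_a-E\max_a\hat U_a.\tag{1}$$

The problem is to maximize $W$, or equivalently to minimize $L$, subject to

$$n\ge0,\qquad c^Tn\le C.\tag{2}$$

We also consider maximizing the net gain $G(n)=W(n)-c^Tn$ over all $n\ge0$. The optimal values are written $W^*$, $L^*$ and $G^*$. The problem is called *tied* if all the $b_a$ are equal.

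This is the preposterior problem of Raiffa and Schlaifer [27]. It includes selecting the best of several treatments and planning a stratified survey on which a choice of policy will rest. For $m=2$ it reduces to minimizing the convex function

$$v_\pi(n)=\pi^T(N+M)^{-1}\pi\tag{3}$$

with $\pi=\pi_1-\pi_2$. Ericson [12] solved that problem for every $C$; see also [11].

For more actions $W$ is not concave, even with independent priors [13]. The usual methods optimize approximate criteria [7] or look one observation ahead [14]. Simulation evaluates a given allocation [16]. The sequential theory of Liang, Mu and Syrgkanis [19] concerns one linear combination of the means. Krause and Guestrin [18] proved hardness for choosing observations in discrete graphical models, and Paes Leme et al. [26] gave approximation algorithms for the related problem in which the variances of the competing variables are allocated directly. We know of no earlier determination of how well (1) can be optimized for a general normal prior.

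Let $\sigma$ be the largest prior standard deviation of a difference $U_a-U_b$. The results are summarized below. The factors in the middle column are attained by convex programming (Section 3). Those in the last column cannot be attained in polynomial time, under the hypothesis shown (Sections 5 and 6). The hypotheses are stated in Section 2.

| Criterion | Attainable factor | Unattainable factor |
|---|---|---|
| $L$, any problem | $20\log(m/\epsilon)$, with additive error $4\epsilon\sigma$ | $o(\log m/\log\log m)$ (ETH) |
| $W$, tied problem | $\sqrt{2\pi\log m}$ | $o(\sqrt{\log m})$ (Gap-ETH) |
| $G$, tied problem | $2\pi\log m$ | $o(\log m)$ (Gap-ETH) |
| $W$, any problem | $m-1$ | $m^\gamma$ for some $\gamma>0$ (ETH) |

The last three guarantees come from solving Ericson's problem for pairs of actions. For tied problems, then, planning the sample as though only the best pair were available has the best worst-case order that efficient computation permits, if Gap-ETH holds.

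## 2. PRELIMINARIES

Write $d_{ab}(n)$ for the standard deviation of $\hat U_a-\hat U_b$ before sampling. Then

$$d_{ab}^2(n)=v_{\pi_a-\pi_b}(0)-v_{\pi_a-\pi_b}(n).$$

By Lemma 1 of [12] this is a concave nondecreasing function of $n$, and it vanishes at $0$.

The following facts are standard. See [5] for a) to c) and [8] for d).

**LEMMA 1:** Let $X$ and $Y$ be centered normal vectors with $m$ components.

a) For convex $f$, $Ef(X)$ is nondecreasing in the covariance matrix of $X$. If all variances are at most $s^2$, then $E\max X_a\le s\sqrt{2\log m}$, $E\max|X_a|\le s\sqrt{2\log 2m}$, and $\operatorname{Var}\max X_a\le s^2$.

b) (Sudakov–Fernique) If $E(X_a-X_b)^2\le E(Y_a-Y_b)^2$ for all $a,b$, then $E\max X_a\le E\max Y_a$.

c) (Sudakov) If $E(X_a-X_b)^2\ge r^2$ for all $a\ne b$, then $E\max X_a=\Omega(r\sqrt{\log m})$.

d) The expected maximum of $m$ independent standard normal variables is $e_m=\sqrt{2\log m}+O(\log\log m/\sqrt{\log m})$.

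The next lemma bounds the effect of a small dilation on the probability of falling outside a polyhedron. Its proof uses Nazarov's prisms [25].

**LEMMA 2:** Let $Z$ be a standard normal vector and let $z\ge1$. Let $Q$ be the intersection of finitely many half-spaces $u_a^Tx\le z_a$, where $\|u_a\|=1$ and $0<z_a\le z$. Then

$$P(Z\notin Q)\le3\,P\Big(Z\notin\big(1+\tfrac1{3z^2}\big)Q\Big).$$

**PROOF:** Put $p(\lambda)=P(Z\notin\lambda Q)$. For each facet $F_a$ of $\lambda Q$, let $I_a$ be the surface integral of the normal density over it. Then $-p'(\lambda)=\sum z_aI_a$.

The prisms $\{x+su_a:x\in\operatorname{relint}F_a,\ s>0\}$ lie outside $\lambda Q$. They are disjoint, because $x$ is the point of $\lambda Q$ nearest to $x+su_a$. The prism on $F_a$ has probability $I_a$ times Mills' ratio at $\lambda z_a$, hence at least $I_a/(\lambda z_a+1)$. For $1\le\lambda\le2$ this gives $-p'\le z(\lambda z+1)p\le3z^2p$. Integration completes the proof. ∎

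Inputs are rational, and their *size* is their length in bits. Algorithms may be randomized. An algorithm *attains the factor* $\rho(m)$ for $W$ if, whenever $m$ is large enough, it returns with probability at least $2/3$ a feasible $n$ with $W(n)\ge W^*/\rho(m)$. The definitions for $G$ and $L$ are analogous. All convex programs below can be solved to any prescribed accuracy in polynomial time [15].

A *formula* is a conjunction of $K$ clauses, each on three distinct variables. It is *$\epsilon_0$-far* if every assignment violates at least $\epsilon_0K$ clauses. For some $\epsilon_0>0$ it is NP-hard to distinguish satisfiable from $\epsilon_0$-far formulas [2]. We use two standard hypotheses, both in their randomized forms.

* **ETH** [17]. For some $\delta_0>0$, no algorithm decides satisfiability in time $O(2^{\delta_0K})$.
* **Gap-ETH** [9], [21]. For some $\delta_0,\epsilon_0>0$, no algorithm distinguishes satisfiable from $\epsilon_0$-far formulas in time $O(2^{\delta_0K})$.

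## 3. BASIC RESULTS

Let $a^*=a^*(\mu)$ be the action of greatest utility, which is almost surely unique. Define

$$H=E\big[M\mu\,\pi_{a^*}^T\big],\qquad A(n)=\operatorname{tr}\,H(N+M)^{-1}.\tag{4}$$

The convex function $x\mapsto E\max_a\{b_a+\pi_a^T(\mu+x)\}$ has gradient $E\pi_{a^*(\mu+x)}$. Differentiating the normal density shows that $H$ is its Hessian at $0$. Hence $H=\sum_jh_jh_j^T$ for some vectors $h_j$, and $A=\sum_jv_{h_j}$ is a sum of functions of the form (3). In particular $A$ is convex. The matrix $H$ depends on neither the allocation nor the costs.

**THEOREM 1:** For every problem, every $n\ge0$ and every $0<\epsilon\le1$,

$$L(n)\le A(n)\le20\log(m/\epsilon)\,L(n)+\epsilon\sigma.\tag{5}$$

**PROOF:** Let $\hat\mu$ be the posterior mean, let $\hat a$ maximize $\hat U_a$, and put $\Delta_a=\hat U_{\hat a}-\hat U_a\ge0$. The covariance of $\mu-\hat\mu$ with $\mu$ is $(N+M)^{-1}$, so $E[\mu-\hat\mu\mid\mu]=(N+M)^{-1}M\mu$. Since $a^*$ is a function of $\mu$,

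$$A(n)=E\big[\pi_{a^*}^T(\mu-\hat\mu)\big]=E\big[U_{a^*}-\hat U_{a^*}\big]=L(n)+E\Delta_{a^*}.\tag{6}$$

This proves the first inequality.

To bound $E\Delta_{a^*}$, condition on the data. The variables $\xi_a=(\pi_a-\pi_{\hat a})^T(\mu-\hat\mu)$ are then centered normal, with standard deviations $s_a\le\sigma$. The realized loss is $R=\max_a(\xi_a-\Delta_a)$, and $a^*=a$ implies $\xi_a\ge\Delta_a$. Put $z=\sqrt{2\log(m/\epsilon)}\ge1$.

An action with $\Delta_a>zs_a$ contributes at most $\Delta_aP(\xi_a\ge\Delta_a)\le\sigma e^{-z^2/2}$ to $E\Delta_{a^*}$. Together these actions contribute at most $\epsilon\sigma$.

Call $a$ *near* if $0<\Delta_a\le zs_a$. For $x>0$ apply Lemma 2 to the inequalities $\xi_a\le\Delta_a$ of the near actions with $\Delta_a>x$. If one of the dilated inequalities fails, then $R>x/(3z^2)$. Therefore

$$P(a^*\text{ is near},\ \Delta_{a^*}>x)\le3\,P\big(R>x/(3z^2)\big).$$

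Integrating over $x$ shows that the near actions contribute at most $9z^2ER$. Averaging over the data and using (6), we obtain $A\le(1+9z^2)L+\epsilon\sigma\le10z^2L+\epsilon\sigma$. ∎

By (6), $A(n)$ is exactly the expected opportunity loss of Thompson's rule [28], which chooses the action that is best for one draw from the posterior.

**COROLLARY:** In time polynomial in the size and in $1/\epsilon$ one can find, with probability at least $2/3$, an $n$ satisfying (2) and

$$L(n)\le20\log(m/\epsilon)\,L^*+4\epsilon\sigma.$$

**PROOF:** We have $A(n)=\operatorname{tr}H_0P(n)$, where

$$P(n)=M^{1/2}(N+M)^{-1}M^{1/2},\qquad H_0=E\big[M^{1/2}\mu\,(\pi_{a^*}-\pi_1)^TM^{-1/2}\big].$$

The Frobenius norm of $P(n)$ is at most $\sqrt k$. The random matrix defining $H_0$ has mean squared norm at most $k\sigma^2$. An average of $O(k^2/\epsilon^2)$ prior draws is therefore within $\epsilon\sigma/\sqrt k$ of $H_0$ with the stated probability. Projection on the positive semidefinite cone does not increase this error.

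We thus obtain a convex function that is uniformly within $\epsilon\sigma$ of $A$. Minimize it to accuracy $\epsilon\sigma$ and apply (5). ∎

When little can be learned, $L$ is nearly constant and a guarantee for $W$ is more informative. Let $\bar d$ be the maximum of $d_{ab}(n)$ over all pairs and all $n$ satisfying (2). It is found by solving Ericson's problem for each pair.

**THEOREM 2:** In a tied problem the following hold.

a) An allocation attaining $\bar d$ has $W(n)\ge W^*/\sqrt{2\pi\log m}$.

b) An allocation maximizing $d_{ab}(n)/\sqrt{2\pi}-c^Tn$ over all pairs and all $n\ge0$ has $G(n)\ge G^*/(2\pi\log m)$.

c) For $2\le s\le m$, the factor $O(\sqrt{\log m/\log s})$ for $W$ is attainable in time $m^{O(s)}$ times a polynomial in the size.

In an arbitrary problem, one of $m-1$ solutions of Ericson's problem has $W(n)\ge W^*/(m-1)$.

**PROOF:** In a tied problem take all $b_a=0$. Then

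$$\frac1{\sqrt{2\pi}}\max_{a,b}d_{ab}(n)\le W(n)\le\sqrt{\log m}\,\max_{a,b}d_{ab}(n).\tag{7}$$

The left side is the expected maximum over the best pair. The right side follows from Lemma 1a and 1b, by comparison with independent variables of variance $\frac12\max d_{ab}^2$. This proves a).

For b), put $\rho=2\pi\log m$. Given $n$, take the pair with largest $d_{ab}(n)$. Concavity gives $d_{ab}(n/\rho)\ge d_{ab}(n)/\sqrt\rho$. By (7),

$$d_{ab}(n/\rho)/\sqrt{2\pi}-c^Tn/\rho\ge G(n)/\rho.$$

The function being maximized is concave, and by (7) it is at most $G$. This proves b).

For c), let $n^*$ be optimal and put $j=\lceil\sqrt s\,\rceil$. Form a set $J$ of $j$ actions by adding, one at a time, the action farthest from those already chosen in the distance $d_{ab}(n^*)$. Let $r$ be this distance at the last step. The members of $J$ are at least $r$ apart, and every action is within $r$ of $J$. Writing $W_J(n)=E\max_{a\in J}\hat U_a$, Lemma 1a and 1c give

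$$W^*\le W_J(n^*)+r\sqrt{2\log m}=O\big(\sqrt{\log m/\log s}\big)\,W_J(n^*).$$

Enumerate all sets of $j$ actions and all arrays $(\lambda_{ab})$ on them with entries in $\{0,1,\dots,m\}\cdot\bar d^2/m$. There are $m^{O(s)}$ choices. For each, maximize the concave function $\min_{a,b}\{d_{ab}^2(n)-\lambda_{ab}\}$ subject to (2), to accuracy $\bar d^2/m$.

One choice yields an $n$ with $d_{ab}^2(n^*)\le d_{ab}^2(n)+2\bar d^2/m$ for all $a,b\in J$. Adding independent noise of variance $\bar d^2/m$ to each $\hat U_a$ and using Lemma 1b, we get $W_J(n^*)\le W(n)+\bar d$. The allocation in a) has value at least $\bar d/\sqrt{2\pi}$, so one of these two candidates has value $\Omega(W_J(n^*))$. Estimate the values of all candidates to within $\bar d/10$ by simulation, and keep the best.

Finally, in an arbitrary problem let $b_1$ be the largest $b_a$. Then $W(n)\le\sum_{a\ge2}E(\hat U_a-\hat U_1)_+$. Each term is at most $W(n)$ and is maximized by maximizing $d_{1a}(n)$. ∎

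## 4. AUXILIARY PROCESSES

The lower bounds rest on a case that Ericson treats as degenerate: processes that have coefficient zero in every utility, and are worth sampling only through their correlation with the others. We show that such processes can imitate any series-parallel electrical network.

Let $\Gamma$ be a finite set with positive rational weights $\rho_\omega$. For $\nu\ge0$ on $\Gamma$ put $|\nu|=\sum\rho_\omega\nu_\omega$.

**DEFINITION:** A *network function* on $\Gamma$ is built from the coordinates $\nu_\omega$ by taking positive rational multiples, sums $f+g$, and harmonic sums $(1/f+1/g)^{-1}$. The zero function is also allowed. Its size is the length of the expression.

Such a function $\Phi$ is continuous, nondecreasing, concave and homogeneous of degree one. It is the conductance of a two-terminal series-parallel network in which edge $j$ has conductance $\nu_{\omega(j)}/\alpha_j$, for some rational $\alpha_j>0$. By Thomson's principle [10], for $\nu>0$ and real $x$,

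$$\Phi(\nu)x^2=\max_f\Big\{2x\operatorname{val}(f)-\sum_j\alpha_jf_j^2/\nu_{\omega(j)}\Big\}.\tag{8}$$

Here $f$ ranges over the linear space of flows between the terminals, and $\operatorname{val}(f)$ is the net flow.

If $\phi$ and $\Phi$ are network functions on $\Gamma$ and $\Gamma'$, define $\phi\circ\Phi$ on $\Gamma\times\Gamma'$, with product weights, by

$$(\phi\circ\Phi)(\nu)=\phi(y),\qquad y_\omega=\Phi(\nu_{\omega,\cdot}).$$

This is again a network function, and the numbers of edges multiply. Also

$$(\phi\circ\Phi)(y\otimes y')=\phi(y)\Phi(y'),\qquad|y\otimes y'|=|y|\,|y'|.\tag{9}$$

**LEMMA 3:** Given network functions $\Phi_1,\dots,\Phi_m$ on $\Gamma$, one can construct $M$ and $c$ in polynomial time with the following properties. The means $\mu_1,\dots,\mu_m$ are independent standard normal. Writing their posterior covariance matrix as $(I+J(n))^{-1}$:

a) For every $\nu$ with $|\nu|\le m$ there is an $n$ of cost $|\nu|$ with $J(n)\succeq\frac18\operatorname{diag}(\Phi_a(\nu))$.

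b) For every $n$ of cost $C$ there is a $\nu$ with $|\nu|\le C+1/m$ and $J(n)\preceq\operatorname{diag}(6\Phi_a(\nu)+C/m)$.

**PROOF:** Take the $m$ networks to be disjoint, and let $f=(f^1,\dots,f^m)$ denote a flow in each. For each edge choose a power of two $\kappa_j$ with $\alpha_j\le\kappa_j^2\le4\alpha_j$. Let $\Xi$ be a list of sign vectors $(\xi_j)$, indexed by the edges, whose coordinates are unbiased and four-wise independent under the uniform distribution. Such a list can be constructed in polynomial time [1].

Introduce one auxiliary process, of unit cost $\rho_\omega$, for each $(\omega,\xi)\in\Gamma\times\Xi$. Put

$$(Tf)_{\omega,\xi}=\frac1{|\Xi|}\sum_{j:\,\omega(j)=\omega}\kappa_jf_j\xi_j.$$

Let $N_1$ be the diagonal matrix of auxiliary sample sizes, assumed positive, and put $\nu_\omega=\sum_\xi n_{\omega,\xi}$. A linear combination $X$ of the signs has $EX^4\le3(EX^2)^2$, so Hölder's inequality gives $(E|X|)^2\ge EX^2/3$. By the Cauchy–Schwarz inequality,

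$$(Tf)^TN_1^{-1}Tf\ge\sum_\omega\frac{\big(\sum_\xi|(Tf)_{\omega,\xi}|\big)^2}{\nu_\omega}\ge\frac13\sum_j\frac{\alpha_jf_j^2}{\nu_{\omega(j)}}.\tag{10}$$

If $n_{\omega,\xi}=\nu_\omega/|\Xi|$ for all $\xi$, then

$$(Tf)^TN_1^{-1}Tf=\sum_j\frac{\kappa_j^2f_j^2}{\nu_{\omega(j)}}\le4\sum_j\frac{\alpha_jf_j^2}{\nu_{\omega(j)}}.\tag{11}$$

In particular $T$ is injective. Let $S$ be the image of the space of flows and $\Pi$ the orthogonal projection on $S$. Let $B$ be the matrix with columns in $S$ for which $(Tf)^TBx=\sum_ax_a\operatorname{val}(f^a)$. Choose a rational $\delta>0$ with

$$\delta\le\frac1m,\qquad\delta|\Xi|\sum_\omega\rho_\omega\le\frac1m,\qquad\delta m\le\min_\omega\rho_\omega.$$

Let the vector of auxiliary means be $B(\mu_1,\dots,\mu_m)^T$ plus an independent centered normal vector with covariance $D=\delta\Pi+\delta^{-1}(I-\Pi)$. The joint covariance matrix is rational and positive definite. Give each of the first $m$ processes the unit cost $1/\delta$. If $N_0$ is the diagonal matrix of their sample sizes, then $J(n)=N_0+B^T(D+N_1^{-1})^{-1}B$. Hence

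$$x^T(J(n)-N_0)x=\max_\beta\big\{2\beta^TBx-\beta^T(D+N_1^{-1})\beta\big\}.\tag{12}$$

For a), we may assume $\nu>0$ by continuity. Take $N_0=0$ and $n_{\omega,\xi}=\nu_\omega/|\Xi|$, which is at most $1/\delta$. For $\beta=Tf$ we then have $\beta^TD\beta\le\beta^TN_1^{-1}\beta$. Restricting (12) to these $\beta$ and using (11) and (8) proves a).

For b), note that $N_0\preceq(C/m)I$. Increase each auxiliary sample size by $\delta$. This can only increase $J(n)$, and the resulting $\nu$ has $|\nu|\le C+1/m$. Write $\beta=Tf+\beta'$ with $\beta'\perp S$. Then $\beta^TD\beta\ge\beta'^TN_1^{-1}\beta'$, so

$$\beta^T(D+N_1^{-1})\beta\ge\tfrac12(Tf)^TN_1^{-1}Tf.$$

Since $\beta^TBx=(Tf)^TBx$, (10) and (8) bound (12) by $6\sum_a\Phi_a(\nu)x_a^2$. ∎

We use this lemma with $U_a=\mu_a$ for $a=1,\dots,m$, which gives a tied problem. The vector $\hat U$ has covariance $I-(I+J(n))^{-1}$. By Lemma 1a, a bound $\operatorname{diag}(y_a)$ on $J(n)$ gives the corresponding bound on $W(n)$, in which the $\hat U_a$ are independent with variances $y_a/(1+y_a)$. For a given $n$, simulation estimates $W$, $L$ and $G$ to within any inverse polynomial in $m$, in polynomial time.

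## 5. THE BEST ATTAINABLE FACTORS FOR $W$ AND $G$

Fix a rational $0<\epsilon_0<1$. Constants in this section depend only on $\epsilon_0$. Consider a formula with $K=tr$ clauses, where $t$ is large and $2\le r\le2^t$. Divide the clauses into $t$ blocks of $r$.

Let $\rho(x)$ be the number of clauses containing the variable $x$, divided by $3K$. Let $\Gamma$ consist of the pairs $(x,u)$ with $u\in\{0,1\}$, each with weight $\rho(x)$. For $y$ on $\Gamma$ write $y(x)=y(x,0)+y(x,1)$.

Put $m=\lceil(7+\epsilon_0)^t\rceil$. Independently for each $a\le m$ and each block, choose uniformly a clause of the block and one of its seven satisfying assignments. Let $w_a(x,u)$ be the number of the $t$ choices for $a$ that set $x=u$, divided by $3t$. Then $\sum w_a=1$ and $w_a(x,u)\le r\rho(x)$. With a rational constant $0<\tau\le\frac12$ to be fixed below, define network functions by

$$\frac1{\phi_a(y)}=(1-\tau)\sum_x\frac{\rho(x)}{y(x)}+\tau\sum_{x,u}\frac{w_a(x,u)}{y(x,u)},\tag{13}$$

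omitting terms with $w_a(x,u)=0$. By Jensen's inequality, $\phi_a(y)\le2|y|$. The first term of (13) penalizes an uneven division of the budget among the variables. The second rewards agreement with the choices made for $a$.

**LEMMA 4:** There are constants $\tau$ and $\theta<1$, and a number $R=O(r)$ with $R\ge2$, such that each of the following holds with probability at least $0.9$.

a) If the formula is satisfiable, some $y^*$ with $|y^*|=1$ has $\phi_a(y^*)=1$ for $m^{\Omega(1)}$ indices $a$.

b) If the formula is $\epsilon_0$-far, then for every nonzero $y\ge0$ there are linear functions $g_a$ with $\phi_a(z)\le g_a(z)\le R|z|$ for all $z\ge0$, and

$$\sum_a\big(g_a(y)-\theta|y|\big)_+\le R|y|.$$

**PROOF:** For a), let $y^*$ be the indicator of a satisfying assignment. If all the choices for $a$ agree with it, then $\phi_a(y^*)=1$. This has probability $7^{-t}$, and $m7^{-t}=m^{\Omega(1)}$. Chebyshev's inequality proves a).

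For b), let $0<\eta\le1$ be a constant. We first show that, with probability at least $0.9$,

$$\#\Big\{a:\phi_a(y)>\frac{|y|}{1+\tau\eta}\Big\}=O(r)\quad\text{for all }y>0.\tag{14}$$

Take $|y|=1$, and suppose that $a$ is counted in (14). Since

$$\sum_x\frac{\rho(x)}{y(x)}=1+\sum_x\rho(x)\frac{(y(x)-1)^2}{y(x)},$$

equation (13) implies

$$\sum_x\rho(x)\frac{(y(x)-1)^2}{y(x)}\le4\tau,\qquad\sum_{x,u}\frac{w_a(x,u)}{y(x,u)}\le1+\eta.\tag{15}$$

Call $x$ *heavy* if $y(x)>1+\eta$. By the first inequality, heavy variables have total weight at most $8\tau/\eta^2$. They therefore occur in at most a fraction $\zeta=24\tau/\eta^2$ of the clauses. Give every other variable a value $u$ that maximizes $y(x,u)$. Call this labeling of the variables by "heavy", $0$ or $1$ a *pattern*.

Of the $t$ choices for $a$, let $t_1$ contain a heavy variable. Let $t_2$ contain none but disagree with the pattern. A disagreeing value has $y(x,u)\le(1+\eta)/2$. The second inequality of (15) therefore gives $t-t_1+t_2/3\le(1+\eta)^2t$, and so

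$$t_2-3t_1\le9\eta t.\tag{16}$$

Now fix a pattern whose heavy variables occur in at most a fraction $\zeta$ of the clauses. Among all pairs of a clause and a satisfying assignment of it, at most a fraction $(1-\epsilon_0)/7$ have no heavy variable and agree with the pattern. Apply Markov's inequality to $e^{\lambda(3t_1-t_2)}$, and then the arithmetic-geometric mean inequality over the blocks. For any $\lambda>0$, the probability of (16) is at most

$$\Big[e^{9\eta\lambda}\Big(\frac{1-\epsilon_0}7+e^{-\lambda}+\zeta e^{3\lambda}\Big)\Big]^t.$$

Choose $\lambda$ large, then $\eta$ small, then $\tau$ small, so that the bracket is at most $p=(1-\epsilon_0/2)/7$.

Since $(7+\epsilon_0)p<1$, the probability that (16) holds for $j$ or more indices is at most $(mp^t)^j=e^{-\Omega(tj)}$. There are at most $3^{3tr}$ patterns. Taking $j$ to be a sufficiently large constant multiple of $r$ proves (14).

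Given $y$, add $\tau\eta|y|/4$ to each coordinate to obtain $y'$, so that $|y'|=(1+\tau\eta/2)|y|$. Let $g_a$ be the differential of $\phi_a$ at $y'$. Concavity and homogeneity give $\phi_a\le g_a$ and $g_a(y)\le g_a(y')=\phi_a(y')$. The coefficient of $g_a$ at $(x,u)$ is

$$\phi_a(y')^2\Big[\frac{(1-\tau)\rho(x)}{y'(x)^2}+\frac{\tau w_a(x,u)}{y'(x,u)^2}\Big]=O(r)\,\rho(x),$$

so $g_a(z)=O(r)|z|$.

Put $\theta=(1+\tau\eta/2)/(1+\tau\eta)$. By (14), $g_a(y)\le\theta|y|$ for all but $O(r)$ indices. For those indices $g_a(y)\le2|y'|\le4|y|$. ∎

Lemma 4 separates the two cases only by the constant factor $\theta$. Composition enlarges the separation, and combining all depths of composition limits the number of exceptional actions at every level of precision.

**LEMMA 5:** In time $2^{O(t)}=m^{O(1)}$ one can construct a random tied problem with $m$ actions for which the following holds with probability at least $0.9$. If the formula is satisfiable, some $n$ of cost $1$ has $W(n)=\Omega(\sqrt{\log m})$. If it is $\epsilon_0$-far, then for every $n$

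$$W(n)=O\Big(\sqrt{(c^Tn+1/m)\log r}\Big).\tag{17}$$

**PROOF:** Assume the conclusion of Lemma 4. Let $\phi_a^0$ be the identity function of one variable, and put $\phi_a^\ell=\phi_a\circ\phi_a^{\ell-1}$ on $\Gamma^\ell$. In the far case we claim that

$$\sum_a\big(\phi_a^\ell(\nu)-\theta^\ell|\nu|\big)_+\le(2R)^\ell|\nu|.\tag{18}$$

This is trivial for $\ell=0$ or $\nu=0$. Otherwise put

$$y_\omega=|\nu_{\omega,\cdot}|,\qquad z_{a,\omega}=\big(\phi_a^{\ell-1}(\nu_{\omega,\cdot})-\theta^{\ell-1}y_\omega\big)_+.$$

Then $|y|=|\nu|$, and $\sum_a|z_a|\le(2R)^{\ell-1}|\nu|$ by induction. With the functions $g_a$ belonging to this $y$,

$$\phi_a^\ell(\nu)\le g_a(\theta^{\ell-1}y+z_a)\le\theta^{\ell-1}g_a(y)+R|z_a|.$$

The left side of (18) is thus at most $(R+R(2R)^{\ell-1})|\nu|$, which proves the claim. It follows that at most $(2R/\theta)^\ell$ indices have $\phi_a^\ell(\nu)>2\theta^\ell|\nu|$.

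Choose $d\ge1$ with $d=O(\log(2+t/\log r))$ and $(d+1)^4\theta^d\log m\le\log r$. Let $p_1,\dots,p_d$ be proportional to $\ell^{-2}$ and sum to one, so that $p_\ell\ge1/(2\ell^2)$. On the disjoint union of $\Gamma^1,\dots,\Gamma^d$, write $\nu=(\nu^1,\dots,\nu^d)$ and define

$$|\nu|=\sum_\ell p_\ell|\nu^\ell|,\qquad\frac1{\Phi_a(\nu)}=\sum_\ell\frac{p_\ell}{\phi_a^\ell(\nu^\ell)}.$$

These functions have size $(tr)^{O(d)}$, which is $2^{O(t)}$ because $r\le2^t$. Apply Lemma 3 to them.

In the satisfiable case let $\nu^\ell$ be the $\ell$-th tensor power of $y^*$. By (9), $|\nu|=1$ and $\Phi_a(\nu)=1$ for $m^{\Omega(1)}$ indices. Lemma 3a and Lemma 1d give $W(n)=\Omega(\sqrt{\log m})$.

In the far case we have $|\nu^\ell|\le2\ell^2|\nu|$ and $\Phi_a(\nu)\le2\ell^2\phi_a^\ell(\nu^\ell)$. Hence $\Phi_a(\nu)\le8|\nu|$ for every $a$. Moreover, for each $\ell\le d$, at most $(2R/\theta)^\ell$ indices satisfy

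$$\Phi_a(\nu)>8\ell^4\theta^\ell|\nu|.$$

Put $a$ in class $\ell$ if $\ell$ is the first level at which this inequality holds, and in class $d+1$ if there is none. Members of class $\ell$ have $\Phi_a(\nu)\le8\ell^4\theta^{\ell-1}|\nu|$. For standard normal $Z_a$, applying Lemma 1a to each class gives

$$E\max_a\sqrt{\Phi_a(\nu)}\,|Z_a|=O\big(\sqrt{|\nu|}\big)\Big[\sum_{\ell\le d}\ell^2\theta^{\ell/2}\sqrt{\ell\log r}+(d+1)^2\theta^{d/2}\sqrt{\log m}\Big].$$

This is $O(\sqrt{|\nu|\log r})$. The term $C/m$ in Lemma 3b adds only $O(\sqrt C)$, and (17) follows. ∎

**THEOREM 3:** The following hold even for tied problems in which $k=m^{O(1)}$ and the utilities are independent standard normal process means.

a) Under Gap-ETH there is a constant $\gamma>0$ with the following property. For every fixed $s\ge2$, no algorithm running in time $O(\text{size}^s)$ attains the factor $\gamma\sqrt{\log m/\log s}$ for $W$, or the factor $\gamma\log m/\log s$ for $G$. In particular, no polynomial-time algorithm attains $o(\sqrt{\log m})$ for $W$ or $o(\log m)$ for $G$.

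b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm attains a constant factor for $W$ or for $G$.

**PROOF:** If $K\le tr\le2K$, we may add clauses on new variables to make their number $tr$. This at most halves $\epsilon_0$. By Lemma 5 with $C=1$, the values of $W^*$ in the satisfiable and far cases differ by a factor $\Omega(\sqrt{\log m/\log r})$.

For $G$, multiply all costs by a rational $\lambda=\Theta(\sqrt{\log m})$ which is at most half the lower bound for $W$ in the satisfiable case. In that case $G^*\ge\lambda$. In the far case (17) gives $G^*=O(\lambda^{-1}\log r+\lambda/m)$. These differ by a factor $\Omega(\log m/\log r)$.

An algorithm whose factor is a small enough constant multiple of these distinguishes the two cases: run it several times and estimate the values of its outputs by simulation.

For a), take $t=\lceil K/r\rceil$. The total time is $2^{O(st)}$, which contradicts Gap-ETH when $r$ is a large constant multiple of $s$. For this $r$ we have $\log r=O(\log s)$.

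For b), take $t=\lceil\Lambda\log_2K\rceil$ and $r=\lceil K/t\rceil$, where $\Lambda$ is an arbitrarily large constant. The reduction then takes polynomial time, and both gaps are $\Omega(\sqrt\Lambda)$. ∎

Under Gap-ETH, Theorems 2c and 3a also determine what a higher exponent in the running time can buy. For each fixed $s\ge2$, the best factor for $W$ in tied problems in time $\text{size}^{\Theta(s)}$ has order $\sqrt{\log m/\log s}$, with constants independent of $s$.

## 6. A NEARLY MATCHING BOUND FOR $L$

To make the loss small in the satisfiable case, a much larger share of the actions must be well estimated. This requires a different family of networks.

We start from the theorem of Moshkovitz and Raz [24]. Given a formula with $K$ clauses and an integer $b\ge2$, which may depend on $K$, it produces a bipartite graph with $K^{1+o(1)}b^{O(1)}$ edges. The two sides have label sets $\Sigma_1$ and $\Sigma_2$, with $\log|\Sigma_1|\le b^{O(1)}$ and $|\Sigma_2|\le b^{O(1)}$. Each edge $e$ carries a possibly partial map $p_e:\Sigma_1\to\Sigma_2$. A labeling satisfies $e$ if $p_e$ takes the label of its left end to that of its right end. If the formula is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than a fraction $1/b$ of them. The time required is polynomial in $K$, $b$ and $|\Sigma_1|$.

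**LEMMA 6:** From a formula with $K$ clauses one can construct, in time $\exp O(\sqrt K)$, network functions $\phi_1,\dots,\phi_{m_0}$ on a common weighted set, with $K\le m_0\le K^{O(1)}$, such that the following hold for large $K$.

a) If the formula is satisfiable, some $y^*$ with $|y^*|=1$ has $\phi_j(y^*)=1$ for half of the indices $j$.

b) Otherwise, for an integer $q=\Theta(\log K)$ and all $y\ge0$,

$$\Big(\frac1{m_0}\sum_j\phi_j(y)^q\Big)^{1/q}\le0.9\,|y|.\tag{19}$$

**PROOF:** Apply the theorem above with $b=\lceil K^\gamma\rceil$, where $\gamma>0$ is a small constant. Discard isolated vertices, and let $\rho$ be the distribution of a random end of a random edge.

Let $\Gamma$ consist of the pairs $(\mathbf x,\mathbf u)$, where $\mathbf x$ is a sequence of $b$ vertices and $\mathbf u$ is a sequence of labels for them. Give this pair the weight $\prod_i\rho(x_i)$. For a vertex $x$ and a set $S$ of its labels, define $h(x,S)$ by

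$$\frac1{h(x,S)}=E_x\frac1{y(\mathbf x;i,S)},\qquad y(\mathbf x;i,S)=\sum_{\mathbf u:\,u_i\in S}y(\mathbf x,\mathbf u).$$

Under $E_x$ the position $i$ is uniform, $x_i=x$, and the other entries are independent with distribution $\rho$. When $S$ contains all labels, write $h(x)$ and $y(\mathbf x)$.

For an edge $e=(x,x')$ and $u\in\Sigma_2$, let $g_e(u)$ be the harmonic mean of $h(x,p_e^{-1}(u))$ and $h(x',\{u\})$. Identify $\Sigma_2$ with a subset of $\{0,1\}^l$, where $l=\lceil\log_2|\Sigma_2|\rceil$. An index $j=(e,\chi,\iota)$ consists of an edge, a character $\chi$ of $\{0,1\}^l$, and a sign $\iota$. Put

$$\psi_j(y)=\sum_{u:\,\chi(u)=\iota}g_e(u),$$

and let $\phi_j(y)$ be the harmonic mean of $\psi_j(y)$ and $|y|$. If necessary, repeat all indices equally often so that $m_0\ge K$. For small $\gamma$ the total size is $\exp(b^{O(1)}\log K)=\exp O(\sqrt K)$.

For a), fix a labeling that satisfies every edge. Let $y^*(\mathbf x,\mathbf u)$ be $1$ if $\mathbf u$ agrees with it and $0$ otherwise. Then $|y^*|=1$, and $g_e$ is the indicator of the label of $x'$. For each $e$ and $\chi$, exactly one sign gives $\phi_j(y^*)=1$.

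For b), assume by continuity and homogeneity that $y>0$ and $|y|=1$. Let $Y=\{x:h(x)>5/4\}$, and suppose $\rho(Y)>0$. If $x$ is drawn from $\rho$ conditioned on $Y$, and $\mathbf x$ is drawn as under $E_x$, then $\mathbf x$ has density

$$D(\mathbf x)=\frac{\#\{i:x_i\in Y\}}{b\rho(Y)}$$

with respect to $\rho^b$. Take expectations under $\rho^b$, for which $Ey=ED=1$. The Cauchy–Schwarz and Hölder inequalities give

$$\frac45\ge E\frac Dy\ge\big(E\sqrt D\big)^2\ge\frac1{ED^2}\ge\frac1{1+1/(b\rho(Y))}.$$

Hence $\rho(Y)\le4/b$, and at most a fraction $8/b$ of the edges meet $Y$.

The expression $P_x(S)=h(x)E_x[y(\mathbf x;i,S)/y(\mathbf x)^2]$ defines a probability distribution on the labels of $x$. By the Cauchy–Schwarz inequality,

$$h(x,S)\le h(x)P_x(S).$$

Label the vertices independently according to the $P_x$, and let $s_e$ be the probability that $e$ is satisfied. The average of the $s_e$ is at most $1/b$. A harmonic mean is at most the arithmetic mean and at most the geometric mean. So for an edge not meeting $Y$,

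$$\sum_ug_e(u)\le\frac54,\qquad\sum_ug_e(u)^2\le\frac{25}{16}s_e.$$

For such an edge $\psi_j\le\frac58+\frac12\left|\sum_u\chi(u)g_e(u)\right|$. The mean square of the last sum over $\chi$ is $\sum_ug_e(u)^2$. By Chebyshev's inequality, $\psi_j>3/4$ for at most a fraction $25s_e$ of the indices belonging to this edge. In all, $\psi_j>3/4$ for at most a fraction $33/b$ of the indices.

Now $\phi_j\le2$ always, and $\phi_j\le6/7$ when $\psi_j\le3/4$. With $q=\lfloor\frac12\log b\rfloor$, the average of $\phi_j^q$ is at most $(6/7)^q+33(2e^{-2})^q$. For large $K$ this is at most $0.9^q$. ∎

**THEOREM 4:** Under ETH there is a constant $\gamma>0$ such that no polynomial-time algorithm attains either of the following:

a) the factor $\gamma\log m/\log\log m$ for $L$, even in tied problems and even with an additive error $\sigma/m$;

b) the factor $m^\gamma$ for $W$ in arbitrary problems.

**PROOF:** Let $t=\Theta(\log\log K)$ be the least integer with $0.95^t\le(\log K)^{-2}$. For each sequence $a=(j_1,\dots,j_t)$ put $\Phi_a=\phi_{j_1}\circ\cdots\circ\phi_{j_t}$. Thus $m=m_0^t$, $\log m=\Theta(t\log K)$ and $t=\Theta(\log\log m)$. Apply Lemma 3 and take $C=\lceil\log m\rceil$. The resulting problem has size $\exp O(t\sqrt K)=2^{o(K)}$.

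Suppose the formula is satisfiable. Let $\nu$ be $C$ times the $t$-th tensor power of $y^*$. By (9), $\Phi_a(\nu)=C$ for $m'=2^{-t}m$ actions. By Lemma 3a, the value of some feasible allocation is bounded below by taking these actions to have independent posterior means of variance $(1+8/C)^{-1}$. Lemma 1d gives

$$L^*\le e_m-(1+8/C)^{-1/2}e_{m'}=O\Big(\frac{\log\log m}{\sqrt{\log m}}\Big).\tag{20}$$

Suppose it is not satisfiable. Let $\|\cdot\|_q$ be the $L^q$ norm for uniformly random indices, and put $a'=(j_2,\dots,j_t)$. Apply (19) with $a'$ fixed, and then Minkowski's inequality:

$$\|\Phi_a(\nu)\|_q\le0.9\,\Big\|\sum_\omega\rho_\omega\Phi_{a'}(\nu_{\omega,\cdot})\Big\|_q\le0.9\sum_\omega\rho_\omega\|\Phi_{a'}(\nu_{\omega,\cdot})\|_q.$$

By induction $\|\Phi_a(\nu)\|_q\le0.9^t|\nu|$. By Markov's inequality, the number of actions with $\Phi_a(\nu)>0.95^t|\nu|$ is at most $m(0.9/0.95)^{qt}\le m^{1-\gamma_1}$, for a constant $0<\gamma_1<\frac12$.

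For the remaining actions the bound in Lemma 3b is at most $1$ when $K$ is large. Thus the value of any feasible allocation is bounded above by taking independent posterior means, at most $m^{1-\gamma_1}$ of variance $1$ and the rest of variance $\frac12$. By Lemma 1a the maximum over each group has mean at most $\sqrt{2(1-\gamma_1)\log m}$ and variance at most $1$. Hence

$$L^*\ge e_m-\sqrt{2(1-\gamma_1)\log m}-2=\Omega\big(\sqrt{\log m}\big).\tag{21}$$

The ratio of (21) to (20) is $\Omega(\log m/\log\log m)$, and $\sigma=\sqrt2$. An algorithm as in a), followed by simulation, would decide satisfiability in time $2^{o(K)}$.

For b), add one action with the constant utility $z=\lceil2\sqrt{\log m}\,\rceil$. Then $W=E(\max_{a\le m}\hat U_a-z)_+$. For standard normal $Z$ and $\frac12\le s^2\le1$,

$$E(sZ-z)_+=\Theta\big(z^{-2}e^{-z^2/(2s^2)}\big).$$

Put $\Psi=E(Z-z)_+$, which is $m^{-2-o(1)}$.

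In the satisfiable case take $s^2=(1+8/C)^{-1}$. Since $m'P(Z>z)\le1$, the maximum of $m'$ independent copies of $sZ$ exceeds any $x\ge z$ with probability at least $\frac12m'P(sZ>x)$. Since $z^2/C=O(1)$, this gives $W^*=\Omega(m'\Psi)=m^{1-o(1)}\Psi$.

In the other case, summing over the actions gives

$$W^*=O\big(m^{1-\gamma_1}+me^{-z^2/2}\big)\Psi=O(m^{1-\gamma_1})\Psi.$$

The ratio is $m^{\gamma_1-o(1)}$, and the conclusion follows as before. ∎

Some limits of these results should be noted. In Theorem 4, unlike Theorem 3, the number of processes is superpolynomial in $m$, so the theorem restricts guarantees stated in terms of $m$ alone. A factor $\log\log m$ separates Theorem 4a from the Corollary taken with $\epsilon=1/(4m)$, and the best exponent in Theorem 4b is not determined. Finally, the hard priors are highly correlated, so Theorems 3 and 4 say nothing about problems in which $M$ is diagonal.

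## 7. ACKNOWLEDGMENT

Several devices above come from earlier work. Identity (6) is Gaussian integration by parts, in the form known as Stein's lemma. The bound in (10) is Berger's fourth moment method [3]. Lemma 4 subsamples products of tests at random, after Berman and Schnitger [4]. Reductions of subexponential size from the theorem of [24] were used by Chalermsook, Laekhanukit and Nanongkai [6]. The long labeled sequences in Lemma 6 are related to birthday repetition [20], [21]. The connection between series-parallel networks and concave homogeneous means is classical [22], [23].
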